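\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tpr}{\mathrm{TPR}}
\newcommand{\tnr}{\mathrm{TNR}}

\title{Bounding Error Rates of Personalized Interventions:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit of a targeted program asks how often it reaches the people it would help, yet no data reveal who those people are. Kallus and Zhou gave sharp bounds on a policy's true positive and true negative rates when the probability that treatment causes harm is capped, and showed that the two rates reach their extremes together. We give a short proof from first principles. We take as the unknown the conditional probability that the policy's decision is correct. This function ranges over an interval, and both rates increase with it. One inequality then yields all four bounds and their simultaneous attainment, with no optimization problem to solve. The proof also corrects the statement: the original formulas need the conditional average treatment effect to be nonnegative, and ours are sharp whatever its sign. We illustrate the difference in a two-point example.
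\end{abstract}

\section{Introduction}

Programs such as job training and housing assistance are increasingly offered according to predicted benefit. A natural test of their fairness is whether people who would benefit are selected equally often in each protected group. This is a comparison of true positive rates \citep{hps}, with the complication that the label depends on two potential outcomes, of which only one is seen.

Kallus and Zhou \citep{kz} studied what can be learned about these rates when the conditional probability of harm is at most $B$. Their main result, Proposition~5, gives closed-form sharp intervals for the true positive and true negative rates. It further asserts that the two lower endpoints are attained together, as are the two upper endpoints. The case $B=0$ is their point-identification result, and their disparity and ROC diagnostics are built on the general case.

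Their proof expresses the rates through the probability of harm and reduces to fractional programs in two variables. It then maximizes and minimizes each rate by examining first and second derivatives. Simultaneous attainment is seen by comparing the four optimizers. That each candidate probability of harm comes from an actual distribution is asserted separately.

In this paper, we prove the result by changing the unknown to the probability that the policy decides correctly. The two rates then become instances of one increasing functional, so the least and the most accurate scenarios are extreme for both. We also construct the distributions that realize these scenarios. Doing so exposes a constraint that is missing from the original statement when treatment effects can be negative, and we prove the theorem with that constraint restored.

\section{Problem Setup}

We use the model of \citep{kz}. Each observation has four components:
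\begin{itemize}
\item features $X$;
\item a group label $A$, with finitely many values, each of positive probability;
\item a treatment $T\in\{0,1\}$; and
\item an outcome $Y=Y(T)$, where $Y(0),Y(1)\in\{0,1\}$ are potential outcomes.
\end{itemize}
Treatment is ignorable: given $(X,A)$, it is independent of $(Y(0),Y(1))$ and takes both values with positive probability. The data determine
\[
\mu_t=\pr(Y=1\mid T=t,X,A),\qquad \tau=\mu_1-\mu_0,
\]
but in general not the probabilities $p_{ij}=\pr(Y(0)=i,Y(1)=j\mid X,A)$. All functions of $(X,A)$ are taken to be measurable, and inequalities between them hold almost surely.

A policy is a function $Z=Z(X,A)\in\{0,1\}$. Its aim is to match the responder indicator $R=\I[Y(1)>Y(0)]$. We write $\pr_a$ and $\E_a$ for conditioning on $A=a$, and $\E_a[f;S]$ for $\E_a[f\,\I[S]]$. The rates to be audited are
\[
\tpr_a=\pr_a(Z=1\mid R=1),\qquad \tnr_a=\pr_a(Z=0\mid R=0).
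\]
The only further restriction is a cap $B\in[0,1]$ on the probability of harm.

\begin{assumption}[$B$-relaxed monotone treatment response \citep{kz}]\label{asm}
$p_{10}\le B$.
\end{assumption}

Call a distribution of $(X,A,T,Y(0),Y(1))$ \emph{compatible} if it has ignorable treatment, satisfies Assumption~\ref{asm}, and reproduces the distribution of $(X,A,T,Y)$. An interval is \emph{sharp} for a rate if it is exactly the set of values the rate takes over the compatible distributions under which it is defined.

\section{Related Work}

The range of a cell in a $2\times2$ table with known margins is classical \citep{frechet}. Tian and Pearl \citep{tp} give it for the probability of benefit, and Mueller and Pearl \citep{mp} consider capped violations of monotonicity. Kallus \citep{k22} applies it conditionally on covariates to bound the fraction harmed, including the lower constraint $p_{10}\ge-\tau$ that we restore. The first step of our proof is this standard calculation, written out in full. Huang, Gilbert and Janes \citep{hgj} had earlier assessed how well a marker classifies treatment benefit under monotonicity.

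The closest bounds outside \citep{kz} concern other missing variables. Fogliato, G'Sell and Chouldechova \citep[Theorem~3.2]{fgc} bound error rates under one-sided label noise by moving mass within a confusion matrix. Kallus, Mao and Zhou \citep{kmz} obtain closed forms from Fr\'echet bounds when group membership is unobserved. The idea of pushing the two cells of a rate to opposite extremes belongs to these works and to \citep{kz}. That a performance measure should improve when an error becomes an agreement is also a familiar axiom \citep{gztp}. Our contribution is to use agreement as the coordinate on the set of compatible distributions, which reduces the whole theorem to that one property.

General ratios with an unidentified denominator can be bounded by fractional programming. This is done with the Charnes--Cooper transformation in \citep[Proposition~4]{kz}, and with a scalar fixed-point equation by Semenova, Khandamiryan and Korobka \citep{skk}. Those methods cover uncertainty sets or estimands that we do not treat, and our proof uses neither.

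\section{Sharp Bounds under Relaxed Monotone Response}\label{sec:bounds}

The conditional probability of being a responder will turn out to range between
\[
\ell=\max(\tau,0)\qquad\text{and}\qquad u=\tau+\min(B,\mu_0,1-\mu_1).
\]
For a group $a$ and a decision $z\in\{0,1\}$, let
\[
r_z=\pr_a(Z=z),\qquad L_z=\E_a[\ell;Z=z],\qquad U_z=\E_a[u;Z=z],
\]
and define
\begin{equation}\label{eq:ends}
\begin{aligned}
\underline\rho^{\tpr}_a&=\frac{L_1}{L_1+U_0},&\quad
\underline\rho^{\tnr}_a&=\frac{r_0-U_0}{(r_0-U_0)+(r_1-L_1)},\\
\overline\rho^{\tpr}_a&=\frac{U_1}{U_1+L_0},&
\overline\rho^{\tnr}_a&=\frac{r_0-L_0}{(r_0-L_0)+(r_1-U_1)}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:main}
Let Assumption~\ref{asm} hold and let the denominators in \eqref{eq:ends} be nonzero. Then $[\underline\rho^{\tpr}_a,\overline\rho^{\tpr}_a]$ is sharp for $\tpr_a$, and $[\underline\rho^{\tnr}_a,\overline\rho^{\tnr}_a]$ is sharp for $\tnr_a$. One compatible distribution attains both lower endpoints, and one attains both upper endpoints.
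\end{proposition}

The reason is that each rate has the form $\text{correct}/(\text{correct}+\text{incorrect})$. Raising $c=\pr(R=Z\mid X,A)$ adds to the correct decisions and takes from the incorrect ones, so it raises both rates. The model restricts $c$ only by a pointwise floor and ceiling, and these give the endpoints. The proof is in Appendix~\ref{apx}, which also covers vanishing denominators.

\subsection{Relation to the Original Statement}

In the notation of \citep{kz}, $U_z=(\tau_a^z+\mathcal B_a^z(B))r_a^z$. The endpoints given there are those of \eqref{eq:ends} with $L_z$ replaced by
\[
\widetilde L_z=\E_a[\tau;Z=z]=\tau_a^zr_a^z.
\]
If $\tau\ge0$ in group $a$, then $\widetilde L_z=L_z$, and Proposition~\ref{prop:main} is exactly their Proposition~5. Otherwise the statements differ. Their uncertainty set lets $p_{10}$ be as small as $0$ everywhere, whereas $p_{01}=\tau+p_{10}\ge0$ forces $p_{10}\ge-\tau$. Apart from degenerate cases, the correction cannot be avoided.

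\begin{proposition}\label{prop:need}
In the setting of Proposition~\ref{prop:main}, suppose $\pr_a(Z=z,\ \tau<1)>0$ for $z=0,1$. The two intervals formed with $\widetilde L_z$ in place of $L_z$ are both sharp if and only if $\pr_a(\tau<0)=0$.
\end{proposition}

\section{Identification of Rates and Group Disparities}

\paragraph{Monotone response.}
If Assumption~\ref{asm} holds with $B=0$, then $\tau=p_{01}\ge0$, so $\ell=u=\tau$. The intervals shrink to the points
\[
\tpr_a=\frac{\E_a[\tau;Z=1]}{\E_a[\tau]},\qquad
\tnr_a=\frac{\E_a[1-\tau;Z=0]}{\E_a[1-\tau]},
\]
which is \citep[Proposition~2]{kz}.

\paragraph{Disparities between groups.}
The restriction on $c$ is pointwise, and the rates of group $a$ depend only on the values of $c$ on $\{A=a\}$. These values can therefore be chosen separately in each group. When Proposition~\ref{prop:main} applies to groups $a\ne b$, the sharp interval for $\tpr_a-\tpr_b$ is thus
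\[
\bigl[\underline\rho^{\tpr}_a-\overline\rho^{\tpr}_b,\ \ \overline\rho^{\tpr}_a-\underline\rho^{\tpr}_b\bigr],
\]
and likewise for $\tnr_a-\tnr_b$.

\section{Case Study: An Effect That Changes Sign}\label{sec:case}

Consider a single group in which $X$ and $T$ are independent fair coins. Take $B=0.2$ and the following outcome probabilities.
\begin{center}
\begin{tabular}{cccrcc}
\toprule
$X$&$\mu_0$&$\mu_1$&$\tau$&$\ell$&$u$\\
\midrule
$0$&$0.5$&$0.4$&$-0.1$&$0$&$0.1$\\
$1$&$0.3$&$0.7$&$0.4$&$0.4$&$0.6$\\
\bottomrule
\end{tabular}
\end{center}
The policy $Z=X$ treats exactly those with $\tau>0$. Here $(L_0,U_0,L_1,U_1)=(0,0.05,0.2,0.3)$, so the sharp intervals are $[4/5,1]$ for the true positive rate and $[3/5,5/7]$ for the true negative rate.

The original formulas use $\widetilde L_0=-0.05$ and give upper endpoints $6/5$ and $11/15$. Neither is attainable. Nor is $6/5$ the maximum of the formula for the true positive rate over the original uncertainty set, since $p_{10}\equiv0$ belongs to that set and gives $4/3$.

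\section{Discussion and Conclusion}

We derived the bounds of Kallus and Zhou from a $2\times2$ table, the monotonicity of $x/(x+y)$, and continuity along a segment. The four fractional programs and their derivative calculations are not needed. Simultaneous attainment needs no argument of its own, because the extreme distributions are chosen before any rate is named. For audits in which effects may be negative, the practical change is to replace $\tau$ by its positive part in the lower responder probability and to leave the upper one as it is.

\appendix
\section{Omitted proofs}\label{apx}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Step 1: the probability of a correct decision ranges over an interval.}
Ignorability gives $p_{10}+p_{11}=\mu_0$ and $p_{01}+p_{11}=\mu_1$. Hence, with $q=p_{01}$,
\[
(p_{00},p_{01},p_{10},p_{11})=(1-\mu_0-q,\ \ q,\ \ q-\tau,\ \ \mu_1-q).
\]
These entries sum to one. They are nonnegative with $p_{10}\le B$ exactly when $\ell\le q\le u$. Conversely, given any such function $q$, draw $(X,A,T)$ as in the data, and then draw $(Y(0),Y(1))$ from the displayed probabilities without regard to $T$. The resulting distribution is compatible.

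Now $c=\pr(R=Z\mid X,A)$ equals $q$ where $Z=1$ and $1-q$ where $Z=0$. So the functions $c$ arising from compatible distributions are exactly those between
\[
\underline c=Z\ell+(1-Z)(1-u)\qquad\text{and}\qquad \overline c=Zu+(1-Z)(1-\ell).
\]

\emph{Step 2: both rates increase with it.}
Fix $z\in\{0,1\}$. A person has $R=z$ if either $Z=z$ and the decision is correct, or $Z\ne z$ and it is incorrect. Therefore
\[
\pr_a(Z=z\mid R=z)=F(c):=\frac{x}{x+y},\qquad
x=\E_a[c;Z=z],\quad y=\E_a[1-c;Z\ne z].
\]
This is $\tpr_a$ for $z=1$ and $\tnr_a$ for $z=0$. By substitution, $F(\underline c)$ and $F(\overline c)$ are the corresponding endpoints in \eqref{eq:ends}.

Raising $c$ replaces $(x,y)$ by some $(x',y')$ with $x'\ge x\ge0$ and $y\ge y'\ge0$. Then $xy'\le x'y$, so $F$ does not decrease. Thus, whenever $F(c)$ is defined,
\[
F(\underline c)\le F(c)\le F(\overline c).
\]
On the segment from $\underline c$ to $\overline c$, both $x$ and $x+y$ are affine, and $x+y$ is positive at both ends. So $F$ is continuous on the segment and takes every value between its endpoints. Since $\underline c$ and $\overline c$ do not depend on $z$, each is extreme for both rates at once.
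\end{proof}

\paragraph{Vanishing denominators.}
If $x+y=0$ at $\overline c$, then $x=0$ for every admissible $c$, and the rate is $0$ whenever it is defined. If $x+y=0$ at $\underline c$, then $y=0$ for every admissible $c$, and the rate is $1$ whenever it is defined.

\paragraph{The original uncertainty set.}
One may also read \citep[Proposition~5]{kz} purely algebraically, as giving the range of $F$ over all functions $q$ with $\tau\le q\le u$, whether or not they are probabilities. The analysis of $F$ in Step~2 uses only $x,y\ge0$, so it applies with $\tau$ in place of $\ell$ whenever that holds. For $z=0$ it always holds, because $u\le1$. For $z=1$ it holds if $\widetilde L_0,\widetilde L_1\ge0$, and Section~\ref{sec:case} shows that without this condition the algebraic statement can fail as well.

\begin{proof}[Proof of Proposition~\ref{prop:need}]
If $\pr_a(\tau<0)=0$, then $\widetilde L_z=L_z$ and Proposition~\ref{prop:main} applies. Otherwise $\widetilde L_z\le L_z$ for both $z$, with strict inequality for at least one. We have $u\le\min(\mu_1,1-\mu_0)\le1$, and the last inequality is strict where $\tau<1$. Hence $r_z-L_z\ge r_z-U_z>0$ for both $z$. By \eqref{eq:ends}, lowering $L_1$ then strictly lowers $\underline\rho_a^{\tnr}$, and lowering $L_0$ strictly raises $\overline\rho_a^{\tnr}$. So the interval for $\tnr_a$ formed with $\widetilde L_z$ strictly contains the sharp one.
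\end{proof}

\end{document}
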